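# Designed Sparsity and Neuron Loss: A Coding Theorem for the Outer-Product Algorithm

Claude

*Autonomous unpublished manuscript*

*Abstract*—**How much can an associative memory store if it must go on working after many of its neurons have died? Suppose that each of $n$ neurons is destroyed independently with probability $q$, and that each survivor starts in the wrong state with probability $\rho\in(0,1/2)$. The designer knows $q$ and $\rho$ and chooses the memories and the interconnection graph. The weights are dictated by the outer-product algorithm. We prove that *if an arbitrarily small fraction of residual errors is allowed, the capacity under random asynchronous updating is exactly $(1-q)(1-h(\rho))$ bits per neuron*, where $h$ is the binary entropy. No decoder of any kind does better. Every smaller rate is achieved with bounded degree, in bounded time, and with exponentially small failure probability, even if an adversary also severs a sufficiently small linear number of links. Weights learned from $O(\log n)$ randomly chosen memories suffice to retrieve all of them. When no neurons or links are lost, retrieval can be made exact.**

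*Index Terms*—**Associative memory, fault tolerance, outer-product algorithm, channel capacity, expander graphs.**

## I. Introduction

### A. The Problem

Neural networks are widely believed to tolerate damage. Venkatesh [1] tested this belief on the outer-product memory of Hopfield [2]. He showed that if links survive independently with probability $p$, then of the order of $pn/\log pn^2$ random memories can be stored. He closed by asking what can be gained when the sparse graph is designed and the memories are drawn from a code fitted to it. We take up damage and design together.

*Question:* How many memories can a well-designed outer-product network retrieve after a fixed fraction of its neurons has been destroyed?

For random memories the known capacities are at most linear in $n$; see McEliece *et al.* [3], Newman [4], and, for fixed graphs, Komlós and Paturi [5]. Codes allow many more. Biswas and Venkatesh [6] studied codes adapted to disjoint fully connected blocks. Using other weights, Hillar and Tran [7] stored $2^{\Theta(\sqrt n)}$ memories at any noise level below $1/2$. The closest earlier result is that of Chaudhuri and Fiete [8]. Their expander networks, with specially prescribed weights, store $2^{cn}$ memories for some $c>0$ and correct some positive fraction of errors. None of these constructions reaches the Shannon limit at a positive rate, even in an undamaged network.

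A dead neuron does more harm than an erased code symbol, because it is also a missing part of the decoder. Moreover, the outer-product algorithm leaves no weight free to be chosen. Our main result is that neither difficulty costs any rate.

*Given the loss probability $q$ and the noise level $\rho$, there are outer-product networks of bounded degree that retrieve $2^{Rn}$ designed memories, up to an arbitrarily small fraction of errors, for every*

$$R<C:=(1-q)(1-h(\rho)).$$

*For $R>C$ this is impossible by any method. For $q=0$ the errors can be removed entirely.*

Several ingredients are borrowed: concatenation [9], binning [10], decoding by expansion [11], and winners-take-all cells [12]. Clocked computation in symmetric networks appears in Orponen [13], and our way of writing into selected blocks imitates coincident-current addressing [14]. The main new steps are a code whose correlations are the weights of its own decoder, and a timing mechanism, built from outer-product weights, that survives the loss of neurons.

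*Notation:* Write $\mathbb B=\{-1,1\}$ and $[k]=\{1,\dots,k\}$. Entropies and rates are in bits, and $\log$ is the natural logarithm. A constant is a quantity independent of $n$.

### B. The Setting

Let $G_n$ be an undirected graph on $[n]$ without loops, carrying symmetric weights $w_{ij}$. In state $x$, the *field* on neuron $i$ is $\phi_i=\sum_j w_{ij}x_j$. An update replaces $x_i$ by $\operatorname{sgn}\phi_i$, where $\operatorname{sgn}0=1$. There are no thresholds or external inputs. Each neuron is updated at the times of its own Poisson clock of rate one, and the clocks are independent. Such a network converges almost surely to a fixed point [2]. A memory is *stable* if it is a fixed point of the undamaged network.

To retrieve $u\in\mathbb B^n$, we start from a *probe* $\hat u$ with independent components

$$\hat u_i=\begin{cases}0&\text{with probability }q,\\ -u_i&\text{with probability }(1-q)\rho,\\ u_i&\text{otherwise.}\end{cases}$$

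A neuron with $\hat u_i=0$ is *dead* and stays at $0$ forever. A live neuron is *right* if $x_i=u_i$ and *wrong* otherwise. All $n$ neurons, including those with auxiliary roles, are exposed to death and noise and are counted in the rate. To *sever* a link is to set its weight to zero before retrieval begins.

### C. The Algorithm

For memories $u^1,\dots,u^m$, the outer-product weights are

$$w_{ij}=\frac1m\sum_{b=1}^m u^b_iu^b_j\quad\text{if }\{i,j\}\in G_n,\qquad w_{ij}=0\quad\text{otherwise.}\tag{1}$$

The factor $1/m$ does not affect the dynamics. Unless stated otherwise, the sum runs over all the words of a code $\mathcal U\subseteq\mathbb B^n$.

## II. Capacity Under Neuron Loss

*Theorem 1:* Fix $0<q<1$ and $0<\rho<1/2$.

a) For every $R<C$ and $\Delta>0$ there are positive constants $d_0,T_0,\delta,c_1$ such that, for all large $n$, there are a code $\mathcal U$ of size at least $2^{Rn}$ and a graph $G_n$ of maximum degree at most $d_0$ with the following properties. Every $u\in\mathcal U$ is stable. For every $u\in\mathcal U$, with probability at least $1-e^{-c_1n}$, the network started from $\hat u$ has at most $\Delta n$ wrong neurons at all times $t\ge T_0$, whichever set of at most $\delta n$ links is severed.

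b) There is a constant $c_2$ such that, if (1) is computed from a uniformly random $m$-subset of $\mathcal U$ with $m\ge c_2\log n$, then with probability at least $1-1/n$ the conclusions of a) hold for every word of $\mathcal U$.

c) Conversely, let $u$ be uniform on any code of size $2^{Rn}$. If some procedure, given $\hat u$, makes at most $\Delta n$ errors in expectation on the live positions, where $\Delta\le(1-q)\rho/2$, then

$$R\le C+h\!\left(\frac{\Delta}{(1-q)\rho}\right).$$

*Remarks:* Some residual error is unavoidable at bounded degree, since a live neuron loses all its neighbors with probability at least $q^{d_0}$. Part b) supplies a large family of admissible memory sets, as requested in [1]. The network depends on $q$ and $\rho$, but not on which neurons die.

*Proof:* We begin with c). To estimate $u_i$, whether or not $i$ is alive, run the procedure after overwriting $\hat u_i$ with $+1$. Given $u$ and the other components of the probe, the event $\hat u_i=+1$ has probability at least $(1-q)\rho$. The new estimates therefore have average error probability at most $\Delta'=\Delta/((1-q)\rho)$. Fano's inequality and concavity give $H(u\mid\hat u)\le nh(\Delta')$. Since $I(u;\hat u)\le nC$, part c) follows.

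The proof of a) has four stages. We first construct *working neurons*, which carry the information. We next show that they decode when given suitable time-dependent external fields. We then generate these fields inside the network with a small fraction of additional neurons. Finally, we protect the additional neurons. The construction also covers $q=0$, for use in Section III.

Throughout, we allow the weights to be altered symmetrically in such a way that no field changes by more than a constant $\tau$, defined below. This will give b).

### A. The Working Neurons

Choose $0<\epsilon\le\min(\Delta,1)/8$ with $(C-5\epsilon)/(1+4\epsilon)>R$. Let $\operatorname{dist}$ denote Hamming distance on the live positions.

*Lemma 1:* There is $\epsilon'>0$ such that, for every $\delta_0>0$ and all large $k$, the cube $\mathbb B^k$ can be partitioned into at most $2^{k(1-C+\epsilon)}$ classes with the following property. For every $u$, with probability at least $1-\delta_0$,

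$$\operatorname{dist}(\hat u,u')\ge\operatorname{dist}(\hat u,u)+\epsilon'k\quad\text{for all }u'\ne u\text{ in the class of }u.\tag{2}$$

*Proof:* Let $A$ be the number of live positions. With probability tending to one, $|A-(1-q)k|\le\epsilon'k$ and $\operatorname{dist}(\hat u,u)\le\rho A+\epsilon'k$. If $\epsilon'$ is small, the number of words violating the inequality in (2) is then at most

$$2^{k-A}\,2^{Ah(\rho+2\epsilon'k/A)}\le2^{k(1-C+\epsilon/3)}.$$

Color any set of words independently with $\lceil2^{k(1-C+2\epsilon/3)}\rceil$ colors. For large $k$, each word has failure probability at most $\delta_0/2$ on average over colorings. Hence some coloring serves at least half the words. Keep those, and repeat on the rest with fresh colors. At most $k+1$ repetitions are needed. □

Choose an even $\ell$ such that $\binom{\ell}{\ell/2}\ge2^{(1-\epsilon)\ell}$ and $14/\sqrt\ell<\min(\epsilon,\epsilon')$, and put $a=1/(\ell-1)$. Let $D=97$. Choose $r\ge D$ with $(D/r)\log_2(r+1)\le\epsilon$, and put $\eta_0=1/(2+2Dr)$.

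There will be $N$ *blocks*, with $N$ a large multiple of $r$. Lemma A3 provides a constant $\gamma>0$ and $DN/r$ *checks*. Each check is a set of $r$ blocks, each block lies in $D$ checks, and

$$\sum_c(|c\cap\mathcal A|-1)_+\le(1+\eta_0)|\mathcal A|\quad\text{for every set }\mathcal A\text{ of at most }\gamma N\text{ blocks.}\tag{3}$$

Fix $\delta_0>0$ with $10\delta_0\le\epsilon$ and $80(1+Dr)\delta_0\le\gamma$.

A block has $k$ *data neurons*, divided into *cells* of size $\ell$, and $L$ pairs $(p,p')$ of *flags*. We choose $L$ and then $k$ large enough for Lemma 1, for $2L+5\le\epsilon k$, and for conditions S1–S3 below, which involve no later constants. One position of each cell is called its *spare*.

For a small $\nu>0$, put $\alpha_i=\nu3^i$ at each nonspare position $i\in[k]$, and $\alpha_i=0$ at the spares. If $x,y\in\{0,\pm1\}^k$ differ at a nonspare position, then $|\langle\alpha,x-y\rangle|\ge3\nu$. Define

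$$(J,\eta)=\begin{cases}(\nu^3,\ \nu/4)&\text{if }q>0,\\(\nu^{3/2},\ \nu^{3/2}/4)&\text{if }q=0,\end{cases}\qquad\tau=J^2.$$

Until Section II-C, asymptotic notation refers to $\nu\to0$. The links among working neurons, and their *nominal weights*, are as follows.

| Link | Nominal weight |
|---|---|
| Two data neurons in one cell | $-a$ |
| The same data position in two blocks sharing a check | $-J$ per shared check |
| The two flags of a pair | $1/2$ |
| Flag $p$ and nonspare position $i$ of its block | $2\alpha_i$ |
| Flag $p'$ and nonspare position $i$ of its block | $-\alpha_i$ |

Let $Y\subset\mathbb B^k$ consist of the words whose sum on each cell is zero. A *working word* gives each block a word of $Y$ and values for its flags. Refine the classes of Lemma 1 so that words in one class agree at the spares. The *label* of a working word records the class of each block, all the flags, and the sums $b_{c,i}$ of position $i$ over the blocks of each check $c$. The number $Z$ of labels satisfies

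$$\log_2Z\le N\,[\,k(1-C+\epsilon)+k/\ell+2L+\epsilon k\,].\tag{4}$$

The next lemma obtains the nominal weights as correlations while using only a constant number of labels.

*Lemma 2:* For small $\nu$ there is a constant $M$ such that, for large $N$, there is a family $\mathcal T$ of at least $2^{Nk(C-5\epsilon)}$ $M$-tuples of working words with these properties.

i) For each $\omega\in[M]$, the $\omega$th entries of the tuples are distinct and have the same label.

ii) Within each tuple, the average product across every link is within $\tau$ of its nominal weight, and the average of every data neuron is within $\tau$ of zero.

*Proof:* Consider the following reference law on a block. The data word $x$ is uniform on $Y$. The flag pairs are independent of $x$ and of each other, with $Ep=Ep'=0$ and $Epp'=1/2$. Then $Ex_i=0$, and $Ex_ix_j=-a$ for distinct positions in a cell.

Obtain $\tilde\alpha$ from $\alpha$ by changing the spare entries so that its sum on each cell is zero. Then $E\langle\tilde\alpha,x\rangle x_i=(1+a)\tilde\alpha_i$. Put

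$$\Psi=\frac{\langle\tilde\alpha,x\rangle}{1+a}\sum_{\text{pairs}}\frac{10p-8p'}{3}.$$

The density $1+\Psi$ preserves the marginal laws of the data and of the flags. It gives $Epx_i=2\tilde\alpha_i$ and $Ep'x_i=-\tilde\alpha_i$.

Partition the pairs of blocks that share a check into $\chi=2Dr$ matchings. Each matching defines a law on working words, under which its pairs and the unmatched blocks are independent. An unmatched block has density $1+\Psi$. A matched pair sharing $j$ checks has density

$$1+\Psi+\Psi'-\frac{\chi Jj}{1+a}\langle x,x'\rangle$$

with respect to the product of the reference laws. For small $\nu$ all these densities lie in $[1/2,2]$. Under the product law, $E\langle x,x'\rangle x_ix_i'=1+a$. Hence, averaged over the $\chi$ matchings, every link has exactly its nominal correlation.

Draw $M$ independent words, using each matching $M/\chi$ times. Call the tuple *good* if ii) holds. The probability that ii) fails at a given block tends to zero as $M\to\infty$, uniformly in $N$. That event is independent of the collection of such events at blocks more than three steps away in the graph of shared checks. By Lemma A2, for some constant $M$ the tuple is good with probability at least $2^{-N}$.

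Call a label *rare* for entry $\omega$ if its probability there is below $4^{-N}/Z$. Some entry has a rare label with probability at most $M4^{-N}$. So there is a sequence of $M$ labels, none rare, given which the tuple is good with probability at least $2^{-N-1}$. Given these labels, any particular value of any entry has probability at most $(2/|Y|)^N4^NZ$.

Let $\mathcal T$ be a maximal family of good tuples with these labels, no two of which agree in any entry. Every good tuple with these labels agrees in some entry with a member of $\mathcal T$. Therefore

$$2^{-N-1}\le|\mathcal T|\,M\,(8/|Y|)^NZ.$$

Now use (4) and $|Y|\ge2^{(1-\epsilon)k}$. □

The working part of each memory will be an entry of a tuple in $\mathcal T$, and all entries will be used equally often. Thus (1) reproduces the nominal weights to within $\tau$. We call the index $\omega$ the *mode* of the memory.

### B. A Decoding Schedule

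Suppose for now that each working neuron $v$ receives an additional, external field. This field may depend on time and on the mode, and hence on the label. It may not otherwise depend on the memory $u$.

Let $\Theta=\sum_{\text{pairs}}(2p-p')$, so that the flags exert the nominal field $\alpha_i\Theta$ on position $i$. We first specify the *rest field* $f_v$, which $v$ is to receive when the undamaged network is in state $u$. For position $i$ of block $B$, let

$$f_v=J\sum_{c\ni B}b_{c,i}+\mathbf 1_{\{q=0\}}\,\bigl(a-\alpha_i\Theta(u)\bigr).\tag{5}$$

For a flag $v$ with partner $v'$, let $f_v=(\tfrac14+J)u_v-\tfrac12u_{v'}$ if $q>0$, and $f_v=2u_v$ if $q=0$.

Let $g_v$ be the average of $f_vu_v$ over the memories. By Lemma 2,

$$g_v=\begin{cases}(1+o(1))DJ&\text{for data neurons,}\\(1+o(1))J&\text{for flags, if }q>0,\\2&\text{for flags, if }q=0.\end{cases}\tag{6}$$

For the first line, note that the last term of (5) contributes $O(\tau+\nu^2)=o(J)$ when $q=0$. In particular, every $g_v$ is positive.

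We next specify the *schedule* $F_v(t)$ of external fields during retrieval. It consists of passes $j\in\{1,2\}$. A pass runs through all $y\in\{0,\pm1\}^k$ that vanish at the spares. For each $y$ it makes four steps, each of duration $t_0$.

| Step | External field on $p$ | External field on $p'$ |
|---|---|---|
| Clear | $-2$ | $-2$ |
| Read | $\frac12-2\langle\alpha,y\rangle+\nu$ | $-\frac12+\langle\alpha,y\rangle+\nu$ |
| Hold | $-\frac14$ | $-\frac12+\langle\alpha,y\rangle+\nu$ |
| Write | $-\frac14$ | $-\frac14$ |

Each spare receives $2u_v$, which is determined by the label. Let $y^*$ be a word in the class of the block that is closest to $y$ on the support of $y$. The *targets* are the nonspare positions at which $y_i^*=1$. During the write step a target receives

$$ja-\alpha_i\Theta^*,\qquad\text{where }\Theta^*=-(1-q)L+(1-q)^2L.$$

In all other cases a nonspare data neuron receives $(j-\tfrac12)a$.

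The schedule opens with an extra clear step of pass 1, of duration $t_1$, and continues as follows.

- If $q>0$, it runs both passes and then stays forever in the clear step of pass 2.
- If $q=0$, it runs pass 1, then one further clear step in which the flags receive their rest fields, and then gives every neuron its rest field forever.

Let $T_0$ be the time at which the final, infinite step begins.

For a cell, let $\hat S$ and $S^\circ$ be the sums of $\hat u$ and of $u$ over its live positions. Let $\Theta_0$ be the value of $\Theta$ when all live flags are $-1$. Let $\Theta_1$ be its value when the pairs with both members alive are $+1$ and all other live flags are $-1$. A *round* is an interval in which every clock of the block rings. Call the block *sound* if the following hold.

- **S1.** Inequality (2) holds.
- **S2.** $\mathcal E:=\sum_{\text{cells}}(|\hat S|+|S^\circ|+4)\le7k/\sqrt\ell$.
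- **S3.** $\Theta_0+1\le\Theta^*\le\Theta_1-1$.
- **S4.** Each step of duration $t_0$ contains $\ell+2$ successive rounds.
- **S5.** At every update of a data neuron, its external field is within $a/8$ of the schedule. At every update of a working neuron after time $t_1$, it is within $\eta$.

The sums $\hat S$ and $S^\circ$ have mean zero and variance at most $\ell$. The means of $\Theta_0$ and $\Theta_1$ are $\Theta^*\mp(1-q)^2L$. By Lemma 1 and the law of large numbers, each of S1–S4 therefore fails with probability at most $\delta_0$ once $L$, $k$ and $t_0$ are large.

*Lemma 3:* For small $\nu$, a sound block behaves as follows, whatever the other blocks do. If $q>0$, it has at most $\epsilon k$ wrong data neurons at all times $t\ge T_0$. If $q=0$, all its neurons are right at time $T_0$.

*Proof:* Links to other blocks and deviations from the nominal weights contribute $O(J)=o(\nu)$ to any field. After time $t_1$, these terms and the error in S5 total less than $\nu/2$.

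*Clearing.* A live spare becomes right at its first update and stays right. If its cell has current sum $S$, a nonspare neuron has field

$$a\,(x_v-S+j-\tfrac12)$$

up to an error smaller than $a/2$. It flips downward only if $S\ge j+1$, and upward only if $S\le j-2$. Thus the cell moves directly to $S\in\{j-1,j\}$ and stops. It stays put during the read and hold steps.

A cell with at most two live neurons may instead stop with $S\le j-2$ and all its live nonspare neurons at $+1$. It then does not move for the rest of the pass. The distance bounds below are trivial for such cells.

*Reading and holding.* After clearing, all live flags are $-1$. Let $x$ be the current data word, and consider a pair with both members alive. During reading, $p$ turns on if and only if $\langle\alpha,x\rangle\ge\langle\alpha,y\rangle$. The flag $p'$ turns on if and only if $p$ is on and $\langle\alpha,x\rangle\le\langle\alpha,y\rangle$. So both turn on exactly when $x$ *matches* $y$, that is, agrees with it off the spares.

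During holding, each $p$ whose partner is off or dead turns off. A flag $p'$ with a dead partner never turns on. No flag moves during writing. Hence throughout the write step $\Theta=\Theta_1$ if there was a match, and $\Theta=\Theta_0$ otherwise.

*Writing.* A target has field

$$a\,(x_v-S+j)+\alpha_i(\Theta-\Theta^*)$$

up to an error smaller than $\nu/2$. By S3, the second term is positive after a match and negative otherwise. Its magnitude is at least $3\nu$ and is $O(\nu)$. Without a match, therefore, nothing moves. After a match there are three cases.

- At $S=j$, nothing moves.
- At $S=j-1$, the unstable neurons are exactly the targets at $-1$.
- At $S=j+1$, the unstable neurons are exactly the nonspare nontargets at $+1$.

A cell starting at $S=j-1$ thus alternates between $j-1$ and $j+1$, and every flip is toward $y^*$. By S4 it comes to rest. On its live positions it then has either $x\ge y^*$ and $S=j-1$, or $x\le y^*$ and $S=j+1$. Call such a cell *written*.

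Suppose that $y^*=u$. A newly written cell is then at distance $|S-S^\circ|/2$ from $u$, and later clear steps flip at most two of its neurons before it is written again. So its distance from $u$ is at most $|S^\circ|+4$. A cell not yet written is within $|\hat S|+4$ of the probe.

We show by induction that $y^*=u$ at every match. Let $x^\circ$ equal $u$ on the written cells and $\hat u$ elsewhere. Correcting positions of $\hat u$ cannot decrease the margin in (2), so (2) holds with $x^\circ$ in place of $\hat u$. Also $\operatorname{dist}(x,x^\circ)\le\mathcal E<\epsilon'k/2$. Hence $u$ is the unique word of its class closest to $x$. Ignoring the spares changes nothing, since all words of the class agree there.

In each pass the data are constant from the end of the first clear step until the first match, so a match does occur. Apart from the small cells set aside above, pass 1 writes every cell with an even number of live neurons, and pass 2 writes every cell with an odd number. For $q>0$, at most $\mathcal E\le\epsilon k$ errors remain.

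For $q=0$ every cell has $S^\circ=0$, so a written cell equals $u$. The extra clear step then makes the flags right. □

### C. Generating the Schedule

We add two kinds of neurons. *Drivers* supply the external fields, and *keys* control the drivers. Time is measured by the decay of the probe noise among the keys.

The blocks are divided into *groups* of $n_1$ blocks, and the groups into *units* of $n_2$ groups. Each group has its own drivers, and each unit has its own keys. A unit is *damaged* if it contains an endpoint of a severed link. It is *faithful* if it is undamaged and each of its live keys becomes or stays right at every update.

*Lemma 4:* For every $\zeta>0$ one can choose units of constant size, with at most $2\epsilon$ times as many drivers and keys as working neurons, and extend the memories to them so that the weights (1) have the following properties.

i) Suppose that all keys of an undamaged unit are alive and right. Then the field on each of its drivers has the right sign. If the drivers are also alive and right, each working neuron $v$ of the unit receives an external field within $\zeta$ of $f_v$.

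ii) Fix a memory, a working neuron $v$, a tolerance $\eta'\ge10\zeta$ and a time $t'\ge0$. There is an event, determined by the probe and the clocks in the unit of $v$, of probability at least

$$1-2\zeta-65\,g_v\,(q+e^{-t'})/\eta'^2,\tag{7}$$

on which the following holds. If the unit is faithful, then at every update of $v$ at a time $t\ge t'$, its external field is within $\eta'$ of $F_v(t)$.

*Proof:* The *relative state* of a neuron is its state multiplied by its value in the memory. Consider a neuron that, if alive, becomes right at its first update and stays right. Its relative state $\xi(t)$ has mean

$$\mu(t)=(1-q)(1-2\rho e^{-t})$$

and variance $1-q-\mu(t)^2$. Moreover,

$$\operatorname{Var}\xi(\infty)\le q,\qquad E(\xi(t)-\xi(\infty))^2\le4e^{-t}.\tag{8}$$

The function $\beta(t)=\mu(t)/\sqrt{1-q-\mu(t)^2}$ is positive and strictly increasing. Its limit is finite exactly when $q>0$.

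*Step 1: Approximation.* Let $I=[\beta(0),\beta(\infty)]\cap\mathbb R$. The functions $z\mapsto\operatorname{erfc}(\lambda z)$, $\lambda>0$, span a dense subspace of $C_0(I)$. Indeed, suppose that a finite signed measure $\varpi$ annihilates them all. Differentiation gives $\int ze^{-\lambda^2z^2}d\varpi(z)=0$ for all $\lambda>0$, and uniqueness of Laplace transforms gives $\varpi=0$.

Only a constant number of pairs $(f,F)$ of rest field and schedule occur. For each, choose a $C^1$ function $\tilde F$ with $\tilde F(0)=f\mu(0)$ that equals the step function $F$ outside a bounded set of measure at most $\zeta$. Put $Q=\tilde F-f\mu$. Then $Q(0)=0$, and $Q+Q'$ has a limit at infinity, which is zero if $q=0$. So there are finitely many real coefficients $A_\lambda$ with

$$\Bigl|Q+Q'+(1-q)\sum_\lambda A_\lambda\operatorname{erfc}(\lambda\beta)\Bigr|\le\zeta .$$

Integrating, we obtain for all $t\ge0$

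$$\Bigl|Q(t)+(1-q)\sum_\lambda A_\lambda\int_0^te^{s-t}\operatorname{erfc}(\lambda\beta(s))\,ds\Bigr|\le\zeta.\tag{9}$$

*Step 2: Drivers.* Let $K$ be large; $O(\cdot)$ now refers to $K\to\infty$. For a working neuron $v$, let $P$ be an even integer nearest to $K^2g_v$. For each mode $\omega$, with corresponding pair $(f,F)$, choose

$$\psi_\omega:\mathbb Z_P\to\mathbb B\quad\text{with}\quad\Bigl|\sum_e\psi_\omega(e)-Kf\Bigr|\le1.$$

Choose also disjoint sets $I_{\omega,\lambda}\subset\mathbb Z_P$, of sizes $\lfloor K|A_\lambda|\rfloor$, on which $\psi_\omega=\operatorname{sgn}A_\lambda$. Both choices are possible for large $K$, by (6).

The *type* of $v$ consists of $P$ and its list of $M$ pairs $(f,F)$. The number of possible types is a constant, and we make the same choices for neurons of the same type. Each group receives $P$ drivers for every possible type, and $v$ is linked to those of its own type. Take $n_1$ to be a multiple of $r$ so large that the drivers number at most $\epsilon$ times the working neurons.

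Let $\theta$ range over the residues modulo a common multiple of all the values of $P$. In a memory with indices $\omega$ and $\theta$, driver $e\in\mathbb Z_P$ has the value $\psi_\omega(e+\theta)$. Averaging over $\theta$ shows that all $P$ links from $v$ to its drivers have the same weight (1), namely

$$c_v=\frac{Kg_v+O(1)}P=\frac1K+O(K^{-2}).$$

In particular $Pc_v^2=g_v(1+O(1/K))$. When all the drivers are alive and right, they supply the field $f+O(1/K)$.

In this memory, call driver $e$ *slow with parameter $\lambda$* if $e+\theta\in I_{\omega,\lambda}$, and *ordinary* otherwise. Only $O(K)$ of the $P$ drivers are slow.

*Step 3: Keys.* Let $\Lambda$ be a large even integer; $o(1)$ now refers to $\Lambda\to\infty$. Link each driver of a group to its own set of $\Lambda$ keys, indexed by $\mathbb Z_\Lambda$. Corresponding drivers in the $n_2$ groups of a unit use the same keys.

Let $\theta'$ range over $\mathbb Z_\Lambda$. In the memory, key $i$ has the value of its driver multiplied by a sign $\varsigma(i+\theta')$. If the driver is ordinary, $\varsigma\equiv1$. If it is slow with parameter $\lambda$, then $\varsigma$ is a fixed sign pattern whose sum is within $1$ of $\lambda\sqrt{2\Lambda}$. Averaging over $\theta'$ shows that all links from a driver to its keys have equal weight. This weight is at least $1/2$, since the driver is ordinary for most $\theta$.

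Give each unit a constant number of further keys, linked to no driver, whose values spell out $(\omega,\theta,\theta')$. Take $n_2$ so large that the keys number at most $\epsilon$ times the working neurons. The code $\mathcal U$ has one word for each tuple of $\mathcal T$ and each $(\omega,\theta,\theta')$. These words are distinct.

The working neurons and the permitted alteration contribute at most $\Phi=n_1(k+2L)+1$ to the field on a driver. This bound does not depend on $\Lambda$. Keys that are all alive and right contribute at least $(\lambda\sqrt{2\Lambda}-1)/2$ to a slow driver, and $\Lambda/2$ to an ordinary one, in the right direction. This proves i).

*Step 4: The response of a driver.* Define an ideal process from the probe and the clocks in the unit. Live keys and ordinary drivers become right at their first update and stay right. At each update, a live slow driver takes as its relative state the sign of

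$$X(t)=\Lambda^{-1/2}\sum_i\varsigma(i+\theta')\,\xi_i(t),$$

where the sum runs over its keys. In this process the drivers of $v$ are independent of each other and of the clock of $v$.

In a faithful unit, the true drivers of $v$ coincide with the ideal ones under two conditions. The first is that $\sum_i\xi_i(0)>2\Phi$ for each ordinary driver; these sums can only increase with time. This has probability $1-o(1)$. The second is that $|X(t)|>2\Phi/\sqrt\Lambda$ at every update of each slow driver.

For fixed $t$, the variable $X(t)$ is asymptotically normal with mean $\sqrt2\lambda\mu(t)$ and variance $1-q-\mu(t)^2$. Hence

$$E\operatorname{sgn}X(t)\to\operatorname{erf}(\lambda\beta(t)).\tag{10}$$

Put $T=6\log K$. By dominated convergence, the expected number of updates before $T$ that violate the second condition is $o(1)$.

For later times, note that $X(\infty)$ converges in law to a nondegenerate normal variable if $q>0$, and to $\sqrt2\lambda$ if $q=0$. Thus

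$$\Pr\{|X(\infty)|\le2K^{-2}\}=O(K^{-2})+o(1).$$

Also $E(X(t)-X(\infty))^2=O(e^{-t})$, uniformly in $\Lambda$. So the expected number of updates of the driver after $T$ with $|X(t)-X(\infty)|>K^{-2}$ is $O(K^4e^{-T})=O(K^{-2})$. Its clock fails to ring in $[T,2T]$ with probability $K^{-6}$.

Sum these bounds over the $O(K)$ slow drivers. With probability $1-O(1/K)-o(1)$, both conditions hold and the slow drivers of $v$ are constant after time $2T$.

*Step 5: The field on $v$.* Write the ideal external field as $H_0+H_1$, where $H_0$ is the field that would result if every driver were ordinary. Then $EH_0(t)=f\mu(t)+O(1/K)$.

Apply Chebyshev's inequality, using (8), once to $H_0(\infty)$, and then to $H_0(t)-H_0(\infty)$ at the update times of $v$. The probability that $|H_0-EH_0|>\eta'/2$ at some update after $t'$ is at most

$$\frac{16Pc_v^2}{\eta'^2}\Bigl(q+\int_{t'}^\infty4e^{-t}dt\Bigr)\le\frac{65g_v(q+e^{-t'})}{\eta'^2}.$$

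The correction $H_1(t)$ is a sum of $O(K)$ independent terms of size $O(1/K)$, so its variance is $O(1/K)$. The last update of a driver before $t$ has density $e^{s-t}$ on $(0,t)$. By (10), uniformly for $t\le2T$,

$$EH_1(t)=-(1-q)\sum_\lambda A_\lambda\int_0^te^{s-t}\operatorname{erfc}(\lambda\beta(s))\,ds+O(1/K)+o(1).$$

By (9) and Chebyshev's inequality, $|H_1-Q|\le3\zeta$ at time $2T$ and at all earlier updates of $v$, except with probability $O(K^{-1}\log K)$. After time $2T$, on the event of Step 4, $H_1$ is constant, while $Q$ varies by less than $\zeta$.

Finally, with probability at least $1-\zeta$, no update of $v$ occurs while $\tilde F\ne F$. Since $\tilde F=f\mu+Q$, the total error is at most $\eta'/2+5\zeta\le\eta'$. Taking $K$ and then $\Lambda$ large proves ii). □

### D. Protecting the Keys

Let $U$ be the number of units, and put $\kappa=\mu(0)/8$. Place the units on a $d$-regular graph from Lemma A3. Link each key to the corresponding keys of the $d$ adjacent units. Corresponding keys agree in every memory, so these links have weight $1$.

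Take $d$ so large that $\kappa d>n_2+2$ and $3\sqrt d\le\kappa d/4$. Then

$$\text{every set of }s\le\kappa U/4\text{ units spans at most }\kappa ds/4\text{ edges.}\tag{11}$$

If $n$ is not a multiple of the size of a unit, make each of the boundedly many leftover neurons a copy of a key, joined to that key alone, using different units. The graph $G_n$ is now complete, and its maximum degree is a constant $d_0$. Apart from its $d$ links to other units, the field on a key is less than $\kappa d$ in magnitude, the permitted alteration included.

*Lemma 5:* If $d$ is large and $\delta$ is small, then with probability $1-e^{-\Omega(n)}$ at most $\min(4\delta_0,\kappa/4)U$ units are unfaithful, whichever set of at most $\delta n$ links is severed.

*Proof:* Call a unit *weak* if, for one of its keys, the initial relative states of the $d$ corresponding keys sum to less than $4\kappa d$. For each key this has probability at most $e^{-8\kappa^2d}$, and the number of keys in a unit does not depend on $d$. The probe in one unit affects the weakness of only $d$ units. By Lemma A1, for large $d$, at most $\min(\delta_0,\kappa/16)U$ units are weak, with probability $1-e^{-\Omega(n)}$. For small $\delta$, the number of damaged units obeys the same bound.

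Start from the set of weak or damaged units, and repeatedly adjoin any unit with at least $\kappa d$ neighbors in the set. If the set ever doubled in size, it would violate (11).

Every unit outside the final set is faithful, by induction over the updates. Indeed, neighboring keys outside the set never decrease in relative state. Those inside it number fewer than $\kappa d$ and decrease by at most $2$ each. The field in the right direction therefore exceeds $4\kappa d-2\kappa d-\kappa d>0$. □

We can now finish the proof of Theorem 1. Apply Lemma 4 ii) to each data neuron with $(\eta',t')=(a/8,0)$, and to each working neuron with $(\eta',t')=(\eta,t_1)$.

By (6), the last term of (7) is $O(J)$ in the first application. In the second it is $O(\nu)$ if $q>0$, and $O(e^{-t_1}/J^2)$ if $q=0$. The implied constants depend only on choices made before $\nu$. Choose $\nu$ small, then $t_1$ large, then $M$ as in Lemma 2, and then $\zeta$ small. All these events then hold in a given block with probability at least $1-\delta_0$. In a faithful unit they imply S5.

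These events and S1–S4 are determined by the probe and clocks of a single unit, so they are independent across units. By Lemmas A1 and 5, with probability $1-e^{-\Omega(n)}$,

$$\text{at most }10\delta_0N\text{ blocks are unsound.}\tag{12}$$

Let $q>0$. After time $T_0$, the drivers and keys account for at most $2\epsilon n+O(1)$ wrong neurons, and the unsound blocks for at most $\epsilon n$. By Lemma 3, the data and flags of the sound blocks account for at most $2\epsilon n$. The total is below $\Delta n$.

Every memory is stable. This is clear for the keys, and Lemma 4 i) gives it for the drivers. In state $u$, a data neuron has field $au_v+O(\nu)$, and a flag has field $u_v/4+O(\nu)$.

Since $n\le Nk(1+4\epsilon)$, Lemma 2 gives $|\mathcal U|\ge2^{Rn}$. This proves a).

For b), Lemma A1 shows that the weights computed from a random $m$-subset are all within $\tau/d_0$ of those computed from $\mathcal U$, except with probability at most $d_0n\exp(-m\tau^2/2d_0^2)$. This is at most $1/n$ when $m\ge c_2\log n$. No field then changes by more than $\tau$, which the proof has allowed throughout. □

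## III. Exact Error Correction

When no neurons die, the weak links along the checks remove the remaining errors.

*Theorem 2:* Let $q=0$, $0<\rho<1/2$ and $R<1-h(\rho)$. There are positive constants $d_0,\delta,c_1,c_3$ such that, for all large $n$, there is an outer-product network of maximum degree at most $d_0$ with at least $2^{Rn}$ memories having the following properties. Let $u$ be any memory, and let any $\sigma\le\delta n$ links be severed.

a) With probability at least $1-e^{-c_1n}$, the network started from $\hat u$ converges to a fixed point within Hamming distance $c_3\sigma$ of $u$.

b) The same conclusion holds from every initial state within distance $\delta n$ of $u$, under every asynchronous order that updates each neuron infinitely often.

Part b) of Theorem 1 also applies to these conclusions.

*Remarks:* With $\sigma=0$, every memory is stable and is retrieved exactly. In general the number of final errors is at most proportional to the number of severed links. The rate is optimal by Theorem 1 c), whose proof also covers $q=0$.

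*Proof:* Use the construction of Section II with $q=0$ and $\Delta=1$. A *line* is the set of $r$ data neurons at one position in the blocks of one check. Put $e_v=(x_v-u_v)/2$, and for a line $l$ put $z_l=\sum_{v\in l}e_v$.

Suppose that the flags of a block are right and its external fields are within $\eta=J/4$ of their rest values. By (5), a data neuron $v$ in a cell with sum $S$ then has field

$$\phi_v=a(x_v-S+1)+J\Bigl(Dx_v-2\sum_{l\ni v}z_l\Bigr)+\text{error},\qquad|\text{error}|<J.\tag{13}$$

We show first that errors cannot spread far, and then that they cannot persist.

*Lemma 6:* Let $\mathcal A_0$ be a set of at most $10\delta_0N$ blocks. Suppose that at some time all other blocks are right, and that their external fields are within $\eta$ of the rest values at all later updates. Then from that time on, the wrong data neurons lie in a fixed set of at most $\gamma N$ blocks.

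*Proof:* Two blocks are neighbors once for each check they share. Enlarge $\mathcal A_0$ by repeatedly adjoining any block with more than $D/2$ neighbors in the current set $\mathcal A$.

Blocks outside the final set stay right, by induction over the updates. Their flags are held by the fields $2u_v$. Each of their data neurons has at most $(D-1)/2$ wrong neighbors along lines, so (13) gives $u_v\phi_v>0$.

It remains to bound $|\mathcal A|$. Call an adjoined block *special* if at least two of its checks already met $\mathcal A$, and let $s$ be the number of special blocks. Each adjoined block increases the left side of (3) by at least one, and a special block by at least two. While $|\mathcal A|\le\gamma N$, we therefore have

$$s\le|\mathcal A_0|+\eta_0|\mathcal A|.$$

When a nonspecial block is adjoined, exactly one of its checks meets $\mathcal A$, and that check already has more than $D/2$ members in $\mathcal A$. The second member to enter any check is therefore special or in $\mathcal A_0$. Every nonspecial adjoined block shares a check with such a member, so

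$$|\mathcal A|\le(1+Dr)(|\mathcal A_0|+s).$$

Together these inequalities give $|\mathcal A|\le4(1+Dr)|\mathcal A_0|\le\gamma N/2$. Hence the enlargement stops before reaching size $\gamma N$. □

*Lemma 7:* Let $x$ be a fixed point whose set $W$ of wrong data neurons lies in at most $\gamma N$ blocks. Suppose that (13) holds in all but $s$ blocks. Then $|W|\le4rks$.

*Proof:* Consider a cell in which (13) holds. The terms after the first are smaller than $a$. If $S\ge4$, a neuron at $+1$ is unstable, and if $S\le-2$, a neuron at $-1$ is unstable. Hence $S\in\{0,2\}$.

Call a wrong neuron of such a cell *loose* if the first term of (13) vanishes. These are the wrong neurons at $-1$ when $S=0$, and those at $+1$ when $S=2$. Since $u$ sums to zero on the cell, at least half its wrong neurons are loose. For a loose neuron $x_v=e_v$, so stability and the oddness of $D$ give

$$\sum_{l\ni v}e_vz_l\le D/2.\tag{14}$$

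Call a line *heavy* if $|z_l|\ge2$. Call it *light* if $|z_l|\le1$ and it contains at least two wrong neurons. Let $\mathcal H$ be the set of heavy lines, and $V$ the set of wrong neurons lying on them. Put

$$y=|W|-|V|+|\mathcal H|.$$

Since $|V|\le r|\mathcal H|$, we have $y\ge|W|/r$, and therefore $\eta_0|W|\le y/2$. Applying (3) at each position shows that it also holds for lines and subsets of $W$.

Let $W_1$ be the set of wrong neurons lying on a heavy line with $e_vz_l<0$. Counting signs on the heavy lines gives

$$2|\mathcal H|\le\sum_{l\in\mathcal H}|z_l|\le\sum_{l\in\mathcal H}|l\cap V|-2|W_1|.$$

By (3), the last sum is at most $(1+\eta_0)|V|+|\mathcal H|$. Hence

$$2|W_1|\le|W|-y/2.\tag{15}$$

Let $I$ be the number of incidences between $W$ and the light lines. There are at most $I/2$ light lines, so (3) gives

$$|V|-|\mathcal H|+I/2\le(1+\eta_0)|W|,$$

and thus $I\le3y$.

Let $W_2$ be the set of loose neurons outside $W_1$. For such a neuron, each light line contributes at least $-1$ to (14), and every other line at least $1$. It must therefore lie on at least $D/4$ light lines. Hence $|W_2|\le12y/D$.

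All loose neurons belong to $W_1\cup W_2$. With (15) and $D=97$, this gives

$$|W|-ks\le2|W_1|+2|W_2|\le|W|-y/4.$$

Therefore $|W|\le ry\le4rks$. □

For a), work on the event on which Lemma 5 and (12) hold. By Lemma 3, the sound blocks are right at time $T_0$. Lemma 6 then applies from that time.

For b), repeat the enlargement in the proof of Lemma 5, starting from the units that are damaged or contain an initial error. For small $\delta$, the final set has at most $\min(4\delta_0,\kappa/4)U$ units. Outside it the keys are always right, and by Lemma 4 i) so are the drivers. Lemma 6 then applies from the start.

In either case the network converges to a fixed point. Let $\mathcal K$ be the set of units with a wrong key at that point; then $|\mathcal K|\le\kappa U/4$. An undamaged unit of $\mathcal K$ has at least $\kappa d$ neighbors in $\mathcal K$, since otherwise its wrong key would be unstable. At most $2\sigma$ units are damaged, so (11) gives

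$$\kappa d\,(|\mathcal K|-2\sigma)\le\kappa d\,|\mathcal K|/2,$$

that is, $|\mathcal K|\le4\sigma$.

Thus all but $6\sigma$ units are undamaged and have right keys. In these units the drivers are right by Lemma 4 i). The flags are then right, and (13) holds. Lemma 7, with $s\le6\sigma n_1n_2$, bounds the number of wrong data neurons by a constant multiple of $\sigma$. All other wrong neurons belong to the $6\sigma$ exceptional units, which have constant size. This proves a) and b). The rate and the assertion about random subsets follow as in Theorem 1. □

## IV. Conclusion

With a designed code and graph, and with a small residual error allowed, the outer-product memory is as robust to random neuron loss as information theory permits. Destroying a fraction $q$ of the neurons multiplies the capacity by exactly $1-q$, although the decoder is damaged along with the data.

These are existence theorems, and their constants are far too large for practical use. The network is tuned to $q$ and $\rho$; we have not shown that one network serves all smaller values of both. The fraction of neurons lost may be any constant below one, but the number of severed links tolerated is only a small multiple of $n$. We have not determined the capacity of coded networks under the heavy random link loss studied in [1].

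## Appendix A
## Concentration and Expansion

The following standard results are used without proof.

*Lemma A1* ([15], [16]): If changing one of $s$ independent variables changes a function $g$ by at most $b$, then $\Pr\{g-Eg\ge t\}\le\exp(-2t^2/sb^2)$. The average of $m$ values drawn without replacement from a population in $[-1,1]$ differs from its mean by more than $t$ with probability at most $2e^{-mt^2/2}$.

*Lemma A2* (local lemma [17]): Suppose that each of $N$ events is mutually independent of all but $b\ge1$ of the others and has probability at most $1/(e(b+1))$. Then none of them occurs with probability at least $(1-1/(b+1))^N\ge2^{-N}$.

*Lemma A3:*

a) ([18, Ch. 8]) Let $r\ge D\ge3$ and $0<\eta_0<1$. There is $\gamma>0$ such that, for all large multiples $N$ of $r$, there is a simple bipartite graph with $N$ left vertices, left degree $D$ and right degree $r$, in which every set of $s\le\gamma N$ left vertices has at least $(D-1-\eta_0)s$ neighbors.

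b) ([19], with the expander mixing lemma [17]) For every even $d\ge4$ and all large $U$, there is a simple $d$-regular graph on $U$ vertices in which every set of $s$ vertices spans at most $(ds/U+3\sqrt d)s/2$ edges.
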